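# An exponential lower bound for network reformulations of mixed-integer dual network problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimising a linear function over the bounded mixed-integer solutions to $x_i-x_j\ge b_{ij}$, $i,j=1,\dots,n$, where all right-hand sides and bounds are multiples of $1/D$. This is known to reduce to a minimum-cost flow problem on $O(nD)$ nodes. We show that this size is optimal in the worst case, even for $D=2^{\Omega(n)}$, if the network is chosen independently of the costs of the integer variables and these variables appear as potentials or potential differences. The same bound holds for reformulations with two variables per inequality that retain the integer variables. It also follows that, in the worst case, no exact static model of an evacuation problem has asymptotically fewer nodes than the time-expanded network.

*Keywords:* Dual network inequalities; Mixed-integer programming; Flows over time

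## 1. Introduction

We study the system

$$x_i-x_j\ge b_{ij}\quad(i,j\in N),\qquad l\le x\le u,\qquad x_j\in\mathbb Z\quad(j\in J),\tag{1}$$

where $J\subseteq N=\{1,\dots,n\}$. Following Butkovič [1], we refer to it as BMISDNI. He described its real solutions by the max-algebraic closure $B^*$ of $B=(b_{ij})$. From this he obtained a pseudopolynomial algorithm for finding a mixed-integer solution, and a closed formula when $B$ is integer. A polynomial algorithm for the feasibility problem is due to Leiserson and Saxe [12].

Our subject is the optimisation problem

$$\mathrm{OPT}(d)=\min\Big\{\sum_{j\notin J}c_jx_j+\sum_{j\in J}d_jx_j:\ x\text{ satisfies (1)}\Big\}.\tag{2}$$

If the data in (1) are integer, then (2) is the dual of a minimum-cost flow problem. The same holds if $c=0$, because the continuous variables can then be eliminated by rounding entries of $B^*$.

For data that are multiples of $1/D$, Conforti, Di Summa, Eisenbrand and Wolsey [3] use the variables $\lfloor x_j+h/D\rfloor$, $h=0,\dots,D-1$. This turns (2) into a minimum-cost flow problem on $O(nD)$ nodes. They also showed that exponentially many fractional parts can be needed, so their construction is not polynomial. Recently Zambelli [17] solved (2) in strongly polynomial time by $L$-convex minimisation, which calls a minimum-cost flow algorithm many times. He asked whether (2) reduces to one minimum-cost flow problem of polynomial size.

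Since (2) is polynomially solvable, the question needs a restriction that stops the reduction from solving the problem itself. We use a property of the construction in [3]: the network is fixed before $d$ is known.

**Definition 1.1.** A *reformulation* of (2) consists of a polyhedron $Q\subseteq\mathbb R^W$, a linear map $\pi:\mathbb R^W\to\mathbb R^J$, a vector $\hat c$ and a number $\hat c_0$ such that

$$\mathrm{OPT}(d)=\min\{\hat c_0+\hat c^{\mathrm T}w+d^{\mathrm T}\pi(w):\ w\in Q\}\quad\text{for all }d\in\mathbb R^J.$$

Its *size* is $|W|$. We distinguish three types.

- **Type I.** $Q$ is given by inequalities with at most two variables each and arbitrary real coefficients. Each $\pi_j(w)$ is one of the variables.
- **Type II.** $Q$ is given by dual network inequalities. Each $\pi_j(w)$ is the difference of two variables.
- **Type III.** $Q$ is the set of feasible flows in a network with given supplies and arc bounds. Each $\pi_j(w)$ is the flow on one arc.

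A reformulation may depend on $B,l,u$ and $c$ in any way, and need not be efficiently computable. It may discard the continuous variables. The construction in [3] is of Type I. This type contains all systems with two variables per inequality [7], including the duals of generalised flow problems.

Our main result (Theorem 4.1) gives, for all integers $q,r\ge1$, an explicit instance with $n=32q+22r$ and $D=2^q$ for which

- every reformulation of Type I or II has size at least $r(D-1)$, and
- no reformulation of Type III exists.

Thus Zambelli's question has a negative answer for these three types, and the order $nD$ in [3] is optimal among them. We make no claim about general linear programs or general maps $\pi$.

Section 5 applies the same construction to evacuation problems. It bounds the size of exact and approximate static models from below. There we also prove a conditional lower bound on the running time of arbitrary algorithms.

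The closest earlier lower bounds concern mimicking networks. Krauthgamer and Rika [10] and Khan and Raghavendra [9] showed that exponentially many nodes may be needed to preserve all minimum cuts between terminals. Their arguments rely on exponentially many independent capacities, whereas an instance of (2) has only polynomially many parameters. We use instead a max–min factorisation of cut functions (Theorem 2.1).

## 2. Cut functions

We write $t_+=\max(t,0)$. The incidence vector of a set $S$ is $\chi_S$, and $\mathbf 1$ is the all-ones vector.

Let $K$ be a finite set. A function $h:2^K\to\mathbb R\cup\{+\infty\}$ is a *cut function on $\nu$ nodes* if

$$h(S)=\min\{\kappa(X):\ X\subseteq W,\ \iota^{-1}(X)=S\},\qquad \kappa(X)=\kappa_0+\sum_{v\in X}\omega_v+\sum_{v\in X,\ v'\notin X}\gamma_{vv'},$$

for a set $W$ with $|W|\le\nu$, a map $\iota:K\to W$, reals $\kappa_0,\omega_v$ and capacities $\gamma_{vv'}\in[0,+\infty]$.

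For disjoint $A,A'\subseteq W$ put $\gamma(A,A')=\sum_{v\in A,\,v'\in A'}(\gamma_{vv'}+\gamma_{v'v})$. We have the familiar identity

$$\kappa(X)+\kappa(Y)=\kappa(X\cap Y)+\kappa(X\cup Y)+\gamma(X\setminus Y,Y\setminus X).\tag{3}$$

It shows that $\kappa$ and $h$ are submodular. Adding a constant to $h$, or multiplying $h$ by a positive number, again gives a cut function on $\nu$ nodes.

**Lemma 2.1.** *Let $h$ be a cut function on $\nu$ nodes and let $K_1,K_2\subseteq K$ be disjoint. If $S\mapsto h(K_1\cup S)$ is finite on $2^{K_2}$, then it is a cut function on $\nu$ nodes with finite capacities.*

**Proof.** Replace the infinite capacities by a large number $\Omega$. Add $\Omega$ to $\kappa(X)$ for each $j\in K_1$ with $\iota(j)\notin X$, and for each $j\notin K_1\cup K_2$ with $\iota(j)\in X$. These penalties change only $\kappa_0$ and $\omega$. For sufficiently large $\Omega$ no minimiser pays $\Omega$. ∎

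Now let $h$ be finite, and let $K$ be the disjoint union of $L$ and $L'$. For $S\subseteq L$ and $S'\subseteq L'$ define

$$\Delta_h(S,S')=h(S\cup S')+h(L)-h(S)-h(L\cup S').$$

The next theorem says that, up to a factor $\nu$, the matrix $\Delta_h$ is a max–min product with inner dimension at most $\nu$.

**Theorem 2.1.** *Let $h$ be a finite cut function on $\nu$ nodes. There are a set $X$ with $|X|\le\nu$ and functions $\alpha_v:2^L\to[0,+\infty]$, $\beta_v:2^{L'}\to[0,+\infty)$ $(v\in X)$ such that, for all $S\subseteq L$ and $S'\subseteq L'$,*

1. $\Delta_h(S,S')\ge\min(\alpha_v(S),\beta_v(S'))$ *for every $v\in X$;*
2. $\Delta_h(S,S')\le\sum_{v\in X}\min(\alpha_v(S),\beta_v(S'))$.

**Proof.** By Lemma 2.1 we may assume that the capacities are finite. Fix a set $X$ attaining $h(L)$, and define

$$\mathcal A=\{A\subseteq X:\ \iota^{-1}(A)=L\setminus S\},\qquad \psi(A)=\kappa(X\setminus A)-h(S),$$

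$$\mathcal A'=\{A'\subseteq W\setminus X:\ \iota^{-1}(A')=S'\},\qquad \psi'(A')=\kappa(X\cup A')-h(L\cup S').$$

Here $\mathcal A,\psi$ depend only on $S$, and $\mathcal A',\psi'$ depend only on $S'$. The sets $Y$ with $\iota^{-1}(Y)=S\cup S'$ are exactly the sets $(X\setminus A)\cup A'$ with $A\in\mathcal A$ and $A'\in\mathcal A'$. Hence (3) gives

$$\Delta_h(S,S')=\min\{\psi(A)+\psi'(A')+\gamma(A,A'):\ A\in\mathcal A,\ A'\in\mathcal A'\}.\tag{4}$$

Both families are closed under union and intersection, and $\psi,\psi'$ are nonnegative and submodular on them. Therefore

$$\psi(A_1\cap A_2)\le\psi(A_1)+\psi(A_2),\tag{5}$$

and likewise for $\psi'$.

If $Y$ attains $h(S)$, then $\kappa(X\cup Y)\ge h(L)=\kappa(X)$, so by (3) the set $X\cap Y$ also attains $h(S)$. Thus $\psi(A_0)=0$ for some $A_0\in\mathcal A$. Similarly, if $Y$ attains $h(L\cup S')$ then so does $X\cup Y$. Thus $\psi'(A'_0)=0$ for some $A'_0\in\mathcal A'$.

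For $v\in X$ put

$$\alpha_v(S)=\min\{\psi(A):\ A\in\mathcal A,\ v\notin A\},$$

$$\beta_v(S')=\min\{\psi'(A')+\gamma(\{v\},A'):\ A'\in\mathcal A'\}.$$

Let $(A,A')$ attain the minimum in (4). If $v\notin A$, this minimum is at least $\alpha_v(S)$. If $v\in A$, it is at least $\beta_v(S')$. This proves part 1.

For part 2 let $U=\{v\in X:\alpha_v(S)\le\beta_v(S')\}$. Choose $A_v$ attaining $\alpha_v(S)$ for $v\in U$, and $A'_v$ attaining $\beta_v(S')$ for $v\in X\setminus U$. Set

$$A=A_0\cap\bigcap_{v\in U}A_v,\qquad A'=A'_0\cap\bigcap_{v\in X\setminus U}A'_v.$$

By (5), $\psi(A)\le\sum_{v\in U}\alpha_v(S)$. Since $A\subseteq X\setminus U$, we also have

$$\psi'(A')+\gamma(A,A')\le\sum_{v\in X\setminus U}\big(\psi'(A'_v)+\gamma(\{v\},A'_v)\big)=\sum_{v\in X\setminus U}\beta_v(S').$$

Part 2 now follows from (4). ∎

We combine this with the standard fooling set for the greater-than function [11].

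**Theorem 2.2.** *Let $h$ be a finite cut function on $\nu$ nodes and let $\theta\ge0$. Suppose that sets $S_{p,t}\subseteq L$ and $S'_{p,t}\subseteq L'$ are given for $p=1,\dots,r$ and $t=0,\dots,T-1$. Suppose also that $\Delta_h(S_{p,t},S'_{p',t'})$ is within $\theta$ of $(t'-t)_+$ when $p=p'$, and within $\theta$ of $0$ when $p\ne p'$. Then*

$$\nu\ge r\left\lfloor\frac{T-1}{s}\right\rfloor,\qquad\text{where } s=\lfloor(\nu+1)\theta\rfloor+1.$$

*In particular, $\nu\ge r(T-1)$ if $\theta=0$.*

**Proof.** Let $1\le p\le r$ and $0\le i<\lfloor(T-1)/s\rfloor$. Then

$$\Delta_h(S_{p,is},S'_{p,(i+1)s})\ge s-\theta>\nu\theta.$$

By part 2 of Theorem 2.1 there is a node $v=v(p,i)$ with $\alpha_v(S_{p,is})>\theta$ and $\beta_v(S'_{p,(i+1)s})>\theta$.

Suppose that $v(p,i)=v(p',i')$ for two distinct pairs. We may assume that $p\ne p'$ or $i>i'$. Part 1 gives $\Delta_h(S_{p,is},S'_{p',(i'+1)s})>\theta$, whereas by hypothesis this number is within $\theta$ of $0$. Hence the nodes $v(p,i)$ are distinct. ∎

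## 3. A network that compares two numbers

Let $G$ be a digraph with a sink and a set $K$ of sources, where no arc enters a source. Each arc $e$ has a capacity $\mathrm{cap}_e\ge0$ and a transit time $\tau_e\ge0$. Given $T>0$, define for $S\subseteq K$

$$o(S)=\min_y\ \sum_e\mathrm{cap}_e\,\big(y_{\mathrm{tail}(e)}-y_{\mathrm{head}(e)}-\tau_e\big)_+.\tag{6}$$

The minimum is over node potentials $0\le y\le T$ that equal $T$ on $S$ and equal $0$ on $K\setminus S$ and at the sink. Note that $o(\emptyset)=0$.

For integers $q,r\ge1$ we construct a network $G(q,r)$ with $T=2^q$. It consists of the sink, two counters and $r$ comparators. Transit times are $0$ unless stated otherwise.

A *counter* has nodes $v_1,\dots,v_q$, and we write $v_0$ for the sink. Put $M=4r(q+1)$. For each $j=1,\dots,q$ the counter has:

- two sources, each joined to $v_j$ by an arc of capacity $4r$;
- an arc from $v_j$ to the sink, of capacity $4r$ if $j<q$ and $2r$ if $j=q$;
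- an arc from $v_j$ to $v_{j-1}$, of capacity $M$ and transit time $2^{j-1}$;
- if $j\ge2$, an arc from $v_{j-1}$ to $v_j$ of capacity $M$.

The second counter is a copy of the first, with nodes $v'_1,\dots,v'_q$.

*Comparator $p$* has two nodes $a_p,a'_p$ and two sources $s_p,s'_p$. Its arcs are:

- $(v_q,a_p)$, $(s_p,a_p)$, $(s'_p,a'_p)$ and $(a'_p,v'_q)$, of capacity $2$;
- $(a_p,v_0)$, $(a'_p,v_0)$ and $(a'_p,a_p)$, of capacity $1$.

Thus $G(q,r)$ has $6q+4r+1$ nodes and $10q+7r-2$ arcs. Let $L$ consist of the sources of the first counter and $s_1,\dots,s_r$. Let $L'$ consist of the remaining sources.

For $S\subseteq L$, let $m_j\in\{0,1,2\}$ be the number of sources in $S$ joined to $v_j$. Put

$$\sigma_j=2r\Big(1+2\sum_{i=j}^q(m_i-1)\Big),\qquad t(S)=\sum_{j:\ \sigma_j>0}2^{j-1}.$$

For $S'\subseteq L'$, define $t(S')$ in the same way from the second counter.

**Theorem 3.1.** *There are functions $g$ and $g'$ such that, in $G(q,r)$ and for all $S\subseteq L$, $S'\subseteq L'$,*

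$$o(S\cup S')=g(S)+g'(S')+\big(t(S')-t(S)\big)_+\cdot\big|\{p:\ s_p\notin S,\ s'_p\in S'\}\big|.\tag{7}$$

**Proof.** We minimise the contributions to (6) in turn.

Consider the first counter. Put $\delta_j=y_{v_j}-y_{v_{j-1}}$ and $\eta=y_{v_q}$. Summation by parts shows that its arcs contribute

$$4rT\sum_jm_j+\sum_j\Big(-\sigma_j\delta_j+M\cdot\mathrm{dist}\big(\delta_j,[0,2^{j-1}]\big)\Big).$$

We have $2r\le|\sigma_j|\le M-2r$. Hence the $j$th term of the second sum is smallest at $\delta_j^*=2^{j-1}$ if $\sigma_j>0$, and at $\delta_j^*=0$ otherwise. It exceeds its minimum by at least $2r|\delta_j-\delta_j^*|$. Since $\sum_j\delta_j=\eta$ and $\sum_j\delta^*_j=t(S)$, the counter contributes at least

$$g_0(S)+2r\,|\eta-t(S)|\tag{8}$$

for a function $g_0$ of $S$ alone. Equality holds at $\delta=\delta^*$, and the corresponding potentials lie in $[0,T]$. The same applies to the second counter, with $S'$ and $\eta'=y_{v'_q}$.

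Now fix $\eta,\eta'\in[0,T]$ and consider comparator $p$. Let $z,z'\in\{0,1\}$ indicate whether $s_p\in S$ and whether $s'_p\in S'$. Write $y=y_{a_p}$ and $y'=y_{a'_p}$, and put $\bar y=\max(\eta,zT)$ and $\bar y'=z'\eta'$. Apart from $(a'_p,a_p)$, the arcs at $a_p$ and at $a'_p$ contribute, respectively,

$$2(\eta-y)_++2z(T-y)+y\ \ge\ \bar y+|y-\bar y|,$$

$$2(y'-\eta')_++2z'(T-y')+y'\ \ge\ z'(2T-\eta')+|y'-\bar y'|.$$

Equality holds at $y=\bar y$ and $y'=\bar y'$. The remaining arc contributes $(y'-y)_+$, which is $1$-Lipschitz in each variable. Therefore $(\bar y,\bar y')$ is optimal, and the comparator contributes

$$\max(\eta,zT)+z'(2T-\eta')+(1-z)\,z'\,(\eta'-\eta)_+.\tag{9}$$

The sum of (9) over all comparators is $2r$-Lipschitz in each of $\eta$ and $\eta'$. By (8), the overall minimum is therefore attained at $\eta=t(S)$ and $\eta'=t(S')$. The first two terms of (9) then depend on $S$ alone and on $S'$ alone, and (7) follows. ∎

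**Corollary 3.1.** *The function $o$ of $G(q,r)$ admits sets $S_{p,t}$ and $S'_{p,t}$ as in Theorem 2.2, with $\theta=0$. Consequently, if $o$ is a cut function on $\nu$ nodes, then $\nu\ge r(2^q-1)$.*

**Proof.** The last term of (7) vanishes when $S=L$ or $S'=\emptyset$. Hence it equals $\Delta_o(S,S')$.

Write $t=\sum_{j=1}^q\epsilon_j2^{j-1}$ in binary and put $\epsilon_{q+1}=1$. The choice $m_j=1+\epsilon_j-\epsilon_{j+1}$ gives $\sigma_j=2r(2\epsilon_j-1)$, and so the counter value $t$.

Let $S_{p,t}$ consist of such sources of the first counter and all $s_i$ with $i\ne p$. Let $S'_{p,t}$ consist of such sources of the second counter and $s'_p$. For $S=S_{p,t}$ and $S'=S'_{p',t'}$, the cardinality in (7) is $1$ if $p=p'$ and $0$ otherwise. ∎

**Example 3.1.** For $q=3$ and $t=5$ we get $(m_1,m_2,m_3)=(2,0,1)$ and $(\sigma_1,\sigma_2,\sigma_3)=(2r,-2r,2r)$. Then $\delta^*=(1,0,4)$, so the potentials of $v_1,v_2,v_3$ are $1,1,5$.

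## 4. Reformulations of BMISDNI

Formula (6) is easily written in the form (2). Take a variable in $[0,1]$ for each node and each arc of $G$. Give the sink the upper bound $0$, and require the variables of the sources to be integer. Impose

$$x_e-x_{\mathrm{tail}(e)}\ge-\tau_e/T,\qquad x_e-x_{\mathrm{head}(e)}\ge0\qquad\text{for every arc }e,\tag{10}$$

and use the cost $\sum_e\mathrm{cap}_e(x_e-x_{\mathrm{head}(e)})$. This cost involves only continuous variables. If the integer variables are fixed to $\chi_S$, its minimum is $o(S)/T$.

The instance $\mathcal I(q,r)$ consists of two disjoint copies of this system for $G(q,r)$, with the costs added. It has two further binary variables $x_\top$ and $x_\bot$, and the inequalities

$$x_\bot\le x_j\le x_\top\qquad(j\in J).\tag{11}$$

All unspecified $b_{ij}$ are $-1$, which imposes no restriction. The instance has $n=32q+22r$ variables. Its right-hand sides are multiples of $1/D$, where $D=T=2^q$, and $c$ is integer with entries of absolute value $O(qr)$.

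For $S\subseteq J$, let $F(S)$ be the least cost of the continuous variables when $x_J=\chi_S$. Call $S$ *admissible* if $\chi_S$ satisfies (11); otherwise $F(S)=+\infty$. Call an admissible set *proper* if it differs from $\emptyset$ and $J$. The proper sets are $\{\top\}\cup P\cup P'$, where $P$ and $P'$ are sets of sources of the two copies. We have

$$F(\emptyset)=0,\qquad F(\{\top\}\cup P\cup P')=\big(o(P)+o(P')\big)/T.\tag{12}$$

The solution set of (1) is closed under componentwise maximum and minimum, so $F$ is submodular (see also [17]).

The following lemma replaces a reformulation by one of its tangent cones.

**Lemma 4.1.** *Let a reformulation of $\mathcal I(q,r)$ be given, with $Q=\{w:Hw\ge f\}$. There is a row submatrix $H'$ of $H$ such that the cone $C=\{\xi:H'\xi\ge0\}$ has the following properties.*

1. *Some vector $\rho$ satisfies $H'\rho=0$ and $\pi(\rho)=\mathbf 1$.*
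2. *For every $\xi\in C$, the vector $\pi(\xi)$ satisfies (11).*
3. *If $S$ is admissible, $\lambda\ge0$ and $\mu\in\mathbb R$, then*
$$\min\{\hat c^{\mathrm T}\xi:\ \xi\in C,\ \pi(\xi)=\lambda\chi_S+\mu\mathbf 1\}=\lambda F(S)+\mu F(J).$$
4. *Let $S$ be proper and let $\xi$ attain this minimum for $\lambda=1$, $\mu=0$. If $\xi=\sum_i\xi^i$ with all $\xi^i\in C$, then for some $i$, some $\lambda>0$ and some $\mu$,*
$$\pi(\xi^i)=\lambda\chi_S+\mu\mathbf 1,\qquad\hat c^{\mathrm T}\xi^i=\lambda F(S)+\mu F(J).$$

**Proof.** Put $\varphi(z)=\min\{\hat c_0+\hat c^{\mathrm T}w:\ w\in Q,\ \pi(w)=z\}$. This is a proper polyhedral convex function. By Definition 1.1,

$$\min_z\big(\varphi(z)+d^{\mathrm T}z\big)=\min_S\big(F(S)+d^{\mathrm T}\chi_S\big)\quad\text{for all }d.$$

By conjugate duality, $\varphi$ is the convex envelope of $F$. As $F$ is submodular, this envelope is the Lovász extension [13,6]. That is,

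$$\varphi\Big(\sum_i\lambda_i\chi_{S_i}\Big)=\sum_i\lambda_iF(S_i)\tag{13}$$

for every convex combination over a chain of admissible sets $S_i$.

Let $w^0$ and $w^1$ attain $\varphi(0)$ and $\varphi(\mathbf 1)$. By (13), their midpoint $w^\circ$ attains $\varphi(z^\circ)$, where $z^\circ=\frac12\mathbf 1$. Let $H'$ consist of the rows that are tight at $w^\circ$. These rows are tight at both $w^0$ and $w^1$, so $\rho=w^1-w^0$ proves part 1.

The cone $C$ consists of the vectors $\xi$ with $w^\circ+\varepsilon\xi\in Q$ for small $\varepsilon>0$. The inequalities (11) hold on $\pi(Q)$ and are tight at $z^\circ$. This proves part 2.

For the same reason, the minimum in part 3 is the directional derivative of $\varphi$ at $z^\circ$ in the direction $\zeta=\lambda\chi_S+\mu\mathbf 1$. For small $\varepsilon>0$, formula (13) applied to $\emptyset\subseteq S\subseteq J$ gives

$$\varphi(z^\circ+\varepsilon\zeta)=\varepsilon\lambda F(S)+\big(\tfrac12+\varepsilon\mu\big)F(J).$$

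Part 3 follows.

For part 4 put $\zeta^i=\pi(\xi^i)$. If $j\in S$, the numbers $\zeta^i_\top-\zeta^i_j$ are nonnegative and sum to zero, so they all vanish. If $j\notin S$, the same holds for the numbers $\zeta^i_j-\zeta^i_\bot$. Hence $\zeta^i=\lambda_i\chi_S+\mu_i\mathbf 1$, where $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $\sum_i\mu_i=0$.

By part 3, $\hat c^{\mathrm T}\xi^i\ge\lambda_iF(S)+\mu_iF(J)$. Both sides sum to $F(S)$, so equality holds for every $i$. Any $i$ with $\lambda_i>0$ will do. ∎

We can now prove the main theorem.

**Theorem 4.1.** *Let $q,r\ge1$ and $D=2^q$. Every reformulation of $\mathcal I(q,r)$ of Type I or Type II has size at least $r(D-1)$. There is no reformulation of Type III.*

**Proof.** Take $C$ and $\rho$ from Lemma 4.1, and let $\nu=|W|$. For Types I and II it suffices, by Corollary 3.1, to show that $o$ is a cut function on $\nu$ nodes.

*Type I.* Write $\pi_j(w)=w_{\iota(j)}$ and let $W'=\{v:\rho_v\ne0\}$. Then $\rho_{\iota(j)}=1$, so $\iota(J)\subseteq W'$.

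Since $H'\rho=0$, a row of $H'$ that involves a variable of $W'$ involves exactly two variables, both in $W'$. In the coordinates $\eta_v=\xi_v/\rho_v$ its inequality becomes

$$\eta_v\ge\eta_{v'}.\tag{14}$$

Thus the variables outside $W'$ are constrained separately from those in $W'$. They do not affect $\pi$. Their total cost is nonnegative by part 3 of Lemma 4.1 with $\lambda=\mu=0$, so we may set them to zero. The cost is then $\omega^{\mathrm T}\eta$, where $\omega_v=\hat c_v\rho_v$.

Let $S$ be admissible, and let $\eta$ be optimal subject to (14) and $(\eta_{\iota(j)})_{j\in J}=\chi_S$. Its cost is $F(S)$. With componentwise operations, write

$$\eta=(\eta-\mathbf 1)_++\min(\eta,0)+\int_0^1\chi_{X_\theta}\,d\theta,\qquad X_\theta=\{v\in W':\eta_v\ge\theta\}.$$

The first two summands satisfy (14) and vanish on $\iota(J)$, so their costs are nonnegative. For $0<\theta\le1$, the vector $\chi_{X_\theta}$ satisfies (14) and $\iota^{-1}(X_\theta)=S$. Hence some $\chi_{X_\theta}$ is optimal too.

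As in [14], represent each inequality (14) by the capacity $\gamma_{v'v}=+\infty$. Then $F$ agrees on the admissible sets with a cut function on $\nu$ nodes. By (12) and Lemma 2.1, $o$ is a cut function on $\nu$ nodes.

*Type II.* Write $\pi_j(w)=w_{\iota(j)}-w_{\iota'(j)}$. The cone $C$ is given by inequalities $\xi_v\ge\xi_{v'}$, which we regard as the edges of a graph on $W$.

If $\Gamma$ is a component of this graph, then $\pm\chi_\Gamma\in C$. By part 2 of Lemma 4.1, $\pi(\chi_\Gamma)$ is a multiple of $\mathbf 1$. The vector $\rho$ is constant on components and $\pi(\rho)=\mathbf 1$, so $\iota(j)$ and $\iota'(j)$ always lie in different components. It follows that one component $\Gamma_1$ contains $\iota(J)$ and another component $\Gamma_2$ contains $\iota'(J)$. Define

$$h_1(S)=\min\{\hat c^{\mathrm T}\chi_X:\ X\subseteq\Gamma_1,\ \chi_X\in C,\ \iota^{-1}(X)=S\},$$

$$h_2(S)=\min\{-\hat c^{\mathrm T}\chi_X:\ X\subseteq\Gamma_2,\ -\chi_X\in C,\ \iota'^{-1}(X)=S\}.$$

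Both are cut functions on $\nu$ nodes. By parts 2 and 3, both are at least $F$.

Let $S$ be proper and let $\xi$ be as in part 4. Decompose $\xi$ into the following members of $C$:

- multiples of $\chi_{\Gamma_1}$ and $\chi_{\Gamma_2}$;
- positive multiples of vectors $\chi_X$, where $X$ is an upper level set of $\xi$ in $\Gamma_1$;
- positive multiples of vectors $-\chi_X$, where $X$ is a lower level set of $\xi$ in $\Gamma_2$;
- the restriction of $\xi$ to the other components.

The summand supplied by part 4 has a nonconstant image under $\pi$, so it comes from a level set. The corresponding vector $\chi_X$ or $-\chi_X$ has a $0/1$ image. That image must be $\chi_S$, and the cost of the vector is then $F(S)$. Thus

$$F(S)=\min(h_1(S),h_2(S))\quad\text{for every proper }S.\tag{15}$$

Here we use the second copy. Abbreviate $\{\top\}\cup P\cup P'$ to $(P,P')$, where $P,P'\subseteq K$. Interchanging the names $h_1$ and $h_2$ if necessary, assume that $h_1(\emptyset,K)=F(\emptyset,K)$. Suppose that $h_1(P,P')=F(P,P')$. Submodularity and (12) give

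$$h_1(P,K)+h_1(\emptyset,P')\le F(P,P')+F(\emptyset,K)=F(P,K)+F(\emptyset,P').$$

Since $h_1\ge F$, we conclude that $h_1(P,K)=F(P,K)$.

There are therefore two possibilities. Either $h_1(P,K)=F(P,K)$ for all $P$, or some $P$ satisfies $h_1(P,P')>F(P,P')$ for all $P'$. In the latter case (15) gives $h_2(P,P')=F(P,P')$ for all $P'$. In both cases (12) and Lemma 2.1 show that $o$ is a cut function on $\nu$ nodes.

*Type III.* Now $C$ consists of the circulations that obey sign conditions on certain arcs. Call the other arcs *free*. We identify an oriented cycle with its signed incidence vector.

The circulation $\rho$ is a linear combination of cycles of free arcs. Each such cycle lies in $C$ in both orientations, so by part 2 its image is a multiple of $\mathbf 1$. Hence some cycle $Z$ of free arcs has $\pi(Z)=\mathbf 1$. It passes through all the arcs that define $\pi$, and so orders $J$ cyclically (ties are broken arbitrarily).

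Every $\xi\in C$ is a nonnegative combination of cycles that agree with it in sign, and these cycles lie in $C$. A cycle that shares no arc with $Z$ has image $0$. Any other cycle consists of segments of $Z$ and of paths that meet $Z$ only at their ends. Close each of these paths along $Z$. This writes the cycle as a multiple of $Z$ plus cycles in $C$ that meet $Z$ in a single segment.

The image of a cycle of the last kind is $\chi_I$ plus a multiple of $\mathbf 1$, where $I$ is a cyclic interval of $J$. By part 4, every proper set is therefore a cyclic interval. But $\{\top,j\}$ is proper for every source $j$, while $\top$ has only two neighbours in the cyclic order. This is a contradiction. ∎

**Corollary 4.1.** *For $r=1$, every reformulation of $\mathcal I(q,r)$ of Type I or II has size at least $2^{(n-22)/32}-1$. For $r\ge q$, every such reformulation has size at least $n(D-1)/54$.*

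The second bound matches the construction in [3] up to a constant factor, for $D=2^q$ ranging from $2$ to $2^{n/54}$.

## 5. A note on an application

Let $G$ be a network as in Section 3, and interpret its capacities as rates of flow. A nonnegative vector of supplies at the sources is *evacuable by time $T$* if a flow over time brings all the supplies to the sink by time $T$. We use two known facts; see [8] for both.

- By the theorem of Ford and Fulkerson [5], the largest amount that can be sent from $S\subseteq K$ to the sink by time $T$ is the maximum of $T|f|-\sum_e\tau_ef_e$. Here $f$ ranges over the feasible static flows from $S$ to the sink, and $|f|$ is the value of $f$. By linear programming duality, and truncation of the potentials to $[0,T]$, this amount is $o(S)$.
- By the theorem of Klinz, a supply vector is evacuable by time $T$ if and only if the total supply of each $S\subseteq K$ is at most $o(S)$.

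For integer transit times and integer $T$, the time-expanded network of [5] makes this a static problem. It uses $T$ copies of every node. The condensed networks of Fleischer and Skutella [4] have size polynomial in the size of $G$ and in $1/\varepsilon$, at the price of a factor $1+\varepsilon$ in time. We can now bound every static construction from below.

Consider a static network with the same sources and sink as $G$, in which no arc enters a source. Call it an *$\varepsilon$-model* of $G$ if:

- every supply vector that is evacuable in $G$ by time $T$ can be routed in it; and
- every supply vector that can be routed in it is evacuable in $G$ by time $(1+\varepsilon)T$.

**Theorem 5.1.** *Let $q,r\ge1$ and $T=2^q$.*

1. *Every $0$-model of $G(q,r)$ has at least $r(T-1)$ nodes.*
2. *For $\varepsilon=2^{-q}$, every $\varepsilon$-model of $G(q,1)$ has at least $\big(45\,\varepsilon\log_2(1/\varepsilon)\big)^{-1/2}-1$ nodes.*

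**Proof.** Let the model have $\nu$ nodes, and let $h(S)$ be its maximum flow value from $S$ to the sink. By the max-flow min-cut theorem, $h$ is a cut function on $\nu$ nodes.

The arcs entering the sink of $G(q,r)$ have total capacity $(16q+6)r$. The definition of a model and the Ford–Fulkerson formula therefore give

$$o(S)\le h(S)\le o(S)+\varepsilon T(16q+6)r.$$

For $\varepsilon=0$ we get $h=o$, and Corollary 3.1 proves part 1.

In part 2 we have $0\le h-o\le22q$, so $|\Delta_h-\Delta_o|\le44q$. Apply Theorem 2.2 with $\theta=44q$ and the sets of Corollary 3.1. It yields $(\nu+1)s\ge T$, where $s\le45q(\nu+1)$. Hence $45q(\nu+1)^2\ge1/\varepsilon$. ∎

Since $G(q,r)$ has $O(q+r)$ nodes, part 1 with $r\ge q$ shows that the number of nodes of the time-expanded network is optimal up to a constant factor. Part 2 rules out models of size polynomial in the size of $G$ and $\log(1/\varepsilon)$.

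Finally, when $T$ is at most the number of arcs, the factor $T$ is hard to avoid by any algorithm. The *orthogonal vectors problem* asks whether, among $a^1,\dots,a^k,b^1,\dots,b^k\in\{0,1\}^p$, some $a^i$ is orthogonal to some $b^j$. It is conjectured that it cannot be solved in time $k^{2-\delta}p^{O(1)}$ for any $\delta>0$. This conjecture follows from the strong exponential time hypothesis [16]. The staggered transit times in the next proof are borrowed from lower bounds for dynamic shortest paths [15].

**Theorem 5.2.** *Assume the orthogonal vectors conjecture and let $\delta>0$. Evacuability by time $T$ cannot be decided in time $O(mT^{1-\delta})$ for networks with $m\ge T$ arcs and polynomially bounded integer data. Likewise, (2) cannot be solved in time $O(mD^{1-\delta})$ for systems listed as $m\ge D$ inequalities, with $0/1$ bounds and polynomially bounded integer costs.*

**Proof.** Put $T=2k+1$. Take sources $s_1,\dots,s_k$, nodes $w_0,\dots,w_p$, nodes $v_1,\dots,v_k$ and a sink. Add the following arcs:

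- $(s_i,w_0)$, with transit time $T-2i$;
- $(s_i,w_h)$ whenever $a^i_h=1$, with transit time $T-2i-1$;
- $(w_0,v_j)$ for all $j$, and $(w_h,v_j)$ whenever $b^j_h=1$, with transit time $0$;
- an arc from each $v_j$ to the sink, with transit time $0$.

The arcs into the sink have capacity $1$. All others have capacity $k$ and so never restrict a static flow. Consequently $o(S)=\sum_j(T-\mathrm{dist}(S,v_j))$, with distances measured in transit time. If $s_i$ is the source of largest index in $S$, this gives

$$o(S)=2ik+|\{j:\ a^i\text{ is not orthogonal to }b^j\}|.$$

Give $s_1$ the supply $3k$ and every other source the supply $2k$. The total supply of $S$ is at most $2ik+k$, with equality for $S=\{s_1,\dots,s_i\}$. Hence the supplies are evacuable if and only if there is no orthogonal pair. As $T\le m=O(kp)$, the first statement follows.

For the second, form the system (10) for this network, with $D=T$. Multiply its cost by $T$, and let $d$ be the negative of the supply vector. Then $\mathrm{OPT}(d)=0$ if and only if the supplies are evacuable. ∎

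For such data, the reductions in [5] and [3] combined with the algorithm of Chen et al. [2] give running times $(mT)^{1+o(1)}$ and $(mD)^{1+o(1)}$. These match Theorem 5.2 up to subpolynomial factors.
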